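\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\WLC}{\ensuremath{\mathsf{WLC}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\eps}{\varepsilon}

\title{The noise threshold for structural conventions\\ in random coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider win-lose coordination games whose players may agree on any convention in advance, but have no common names for their choices. The game is uniformly random, with a fixed number $n\ge2$ of players and $m$ choices each, and every player misreads every outcome independently with probability $\eps$. We determine the best possible winning probability up to $o(1)$ as $m\to\infty$, for all $\eps\in[0,1/2]$. It falls from $1$ to $1/2$, the value of blind guessing, at $\eps=\ln\ln m/(8(n-1)\ln m)$, with a Gaussian profile. One simple polynomial-time convention is asymptotically optimal at every noise level. With common names, by contrast, the players can win with probability $1-o(1)$ whenever $\eps\to0$.
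\end{abstract}

\section{Introduction}

In a \emph{win-lose coordination game} (\WLC{} game) each player makes one choice without communicating, and then either everybody wins or everybody loses. Goranko, Kuusisto and R\"onnholm \cite{GKR} asked how far players can get in such games using only the structure of the game, with no common names for choices or roles. They built a hierarchy of rational principles, whose upper end proved hard to locate. They also considered \emph{structural conventions}, which are arbitrary name-independent rules agreed before the game is revealed. For these they obtained a full answer: symmetry is the only obstacle, and a single convention wins every game that symmetry does not rule out.

That convention puts the game into a canonical form, so it relies on everybody seeing exactly the same game. Compare two situations in which they do not.
\begin{itemize}
\item[(A)] Two engineers must each order a part from a numbered catalogue so that the parts fit together. Each has her own table of compatible pairs, with a few mistakes.
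\item[(B)] Two robots face the same task. Each has compiled its table by its own experiments and has numbered the parts in its own way.
\end{itemize}
In (A) the mistakes hardly matter: one engineer orders the first part, and the other orders something that fits it. In (B) the table must itself supply the names. A typical large table has no symmetries, so this is possible when there are no mistakes. We ask what survives when there are some.
\begin{quote}
\emph{How accurately must players see a game for its structure to replace a common language? And which convention serves them best when a win cannot be guaranteed?}
\end{quote}
The second question takes up the proposal in \cite[Section 6]{GKR} to study randomised protocols that maximise the chance of winning. We answer both under the following assumptions.
\begin{itemize}
\item The number $n\ge2$ of players is fixed, each has $m$ choices, and $m\to\infty$. The game is drawn uniformly from all \WLC{} games of this size.
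\item Each player sees a private copy of the game in which each outcome is reversed independently with probability $\eps$.
\end{itemize}
Our results are the following.
\begin{enumerate}
\item[(i)] Uniformly in $\eps\in[0,1/2]$, the best winning probability of a structural convention is
\[
\frac12+\frac12\,\Phi\!\left(\frac{\ln\ln m-8(n-1)\,\eps\ln m}{\sqrt{2\ln\ln m}}\right)+o(1),
\]
where $\Phi$ is the standard normal distribution function (Theorem~\ref{thm:main}). Thus a vanishing amount of noise removes, asymptotically, the whole advantage of structural reasoning over guessing. The upper bound places no limit on computation and allows the players to know their roles.
\item[(ii)] One explicit convention, which does not depend on $\eps$, attains this value. All players but one take a choice that occurs in the most winning profiles. The remaining player insures herself against a short list of their likely moves.
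\end{enumerate}

The threshold has a simple explanation. Without names, a player has to extract her entire move from noisy data. As a result, each player's uncertainty about the joint move of the others is at least about $8(n-1)\eps\ln m$ nats. In a random game she can insure herself against only about $\ln m$ joint moves, that is, against $\ln\ln m$ nats. Two things are needed to turn this into the upper bound in (i). We must control the uncertainty down to its Gaussian fluctuations, for arbitrary rules and for several players at once (Section~\ref{sec:predict}). We must also exclude conventions in which the players adapt to one another mutually, with nobody acting as the insurer (Section~\ref{sec:limits}).

Focal points and conventions go back to Schelling \cite{Schelling} and Lewis \cite{Lewis}. The lack of a common language is modelled by symmetry constraints in \cite{CH,AK,GKR,KR}, and in the work on zero-shot coordination \cite{Hu,Treutlein}. In particular, Treutlein et al.\ \cite{Treutlein} show that a shared tie-breaking rule attains the best value compatible with the symmetries. All of these works assume that the game is known exactly. A study of random game graphs is mentioned in \cite{GKR}, and we claim no novelty for the case $\eps=0$. Small departures from common knowledge are known to affect equilibrium behaviour \cite{Rubinstein,CvD}, whereas our bound holds even for players who can commit to a plan. The closest model we know is the noisy zero-shot coordination of Anwar et al.\ \cite{Anwar}, who reduce it to the standard setting and study learning methods experimentally. Vertices of high degree are used to label random graphs in \cite{BES} and to align noisy copies of a graph in \cite{Dai}.

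Mathematically, the closest result is due to Bogdanov and Mossel \cite{BM}, who bound the probability that two parties extract the \emph{same} random string from correlated data; see \cite{YT} for later work. For two players, their bound rules out agreeing on one particular choice once $\eps\ln m\to\infty$. Our players need only hit some winning profile, and about half of all profiles win. Indeed, by (i), coordination remains possible after agreement has become impossible.

\section{Coordination games with noisy views}

\subsection{The setting}

We number the choices of each player by $[m]=\{1,\dots,m\}$ and identify a \WLC{} game with an element $z$ of $\Omega=\{-1,1\}^{[m]^n}$, where $z(e)=1$ means that the profile $e$ wins. The \textbf{true game} $W$ is uniform on $\Omega$. The \textbf{view} $X^i$ of player $i$ is obtained from $W$ by reversing each entry with probability $\eps$, independently over entries and players.

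\begin{definition}
A \textbf{protocol} consists of functions $f^i_c:\Omega\to[0,1]$, for $i\le n$ and $c\in[m]$, with $\sum_cf^i_c=1$. It is \textbf{label-free} if
\[
f^i_{\pi_i(c)}(\pi z)=f^i_c(z)
\]
for every tuple $\pi=(\pi_1,\dots,\pi_n)$ of permutations of $[m]$, where $(\pi z)(\pi e)=z(e)$. It is \textbf{structural} if, in addition, permuting the roles in the game permutes $f^1,\dots,f^n$ accordingly.
\end{definition}

Given the game and the views, the players move independently, and the move $I_i$ of player $i$ equals $c$ with probability $f^i_c(X^i)$. Put $I=(I_1,\dots,I_n)$. The \textbf{advantage} of $f$ is $\adv(f)=\E\,W(I)$, so the winning probability is $(1+\adv(f))/2$.

\begin{remark}
A structural protocol in \cite{GKR} returns a set of choices. Picking uniformly from that set gives a structural protocol in our sense. Also, if each view is presented with all choices renamed by private random permutations, then \emph{every} strategy profile amounts to a label-free protocol. Our upper bound covers a shared random seed independent of the game and the views, since it applies to each value of the seed.
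\end{remark}

\begin{example}\label{ex:names}
Suppose that names may be used. Let players $1,\dots,n-1$ take their first choices, and let player $n$ take the first choice that wins against these in her view, if there is one. Her view is independent of the pattern of her errors, so they win with probability at least $(1-2^{-m})(1-\eps)$.
\end{example}

Throughout the paper $m$ is large, implicit constants may depend on $n$, and ``with high probability'' means with probability $1-o(1)$. We write
\[
\lambda=\ln\ln m,\qquad h=8(n-1)\,\eps\ln m,\qquad
\gamma=\Phi\!\left(\frac{\lambda-h}{\sqrt{2\lambda}}\right),\qquad \rho=e^{-t}=1-2\eps .
\]
A sequence $\eps=\eps(m)$ is \textbf{critical} if $h=\lambda+O(\sqrt\lambda)$. Estimates for critical noise are taken along a fixed such sequence.

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is a sequence $\delta_m\to0$ such that the following hold for all $\eps\in[0,1/2]$.
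\begin{enumerate}
\item[(a)] Every label-free protocol $f$ satisfies $|\adv(f)|\le\gamma+\delta_m$.
\item[(b)] The structural protocol $\mathrm{LR}$ of Section~\ref{sec:LR} satisfies $|\adv(\mathrm{LR})-\gamma|\le\delta_m$.
\end{enumerate}
\end{theorem}

\subsection{Noise and families of functions}

An \textbf{$s$-copy} of $z\in\Omega$ is obtained by multiplying its entries by independent signs of mean $e^{-s}$. Thus each view is a $t$-copy of $W$. If $z$ is uniform, then the copy is independent of these signs, and $z$ is in turn an $s$-copy of it. Let $T_sg(z)$ be the mean of $g$ over an $s$-copy of $z$. Write $z^e$ for $z$ with entry $e$ reversed, and $\Delta_eg(z)=g(z^e)-g(z)$. With expectations over uniform $z$, the operators $T_s=e^{s\cL}$ are self-adjoint, where
\[
\cL g=\frac12\sum_e\Delta_eg,\qquad
\cE(g,g'):=-\E[g\,\cL g']=\frac14\sum_e\E[\Delta_eg\,\Delta_eg'].
\]
We use the hypercontractive inequality of Bonami and the logarithmic Sobolev inequality of Gross (see \cite[Chapters 9 and 10]{OD}):
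\begin{equation}\label{eq:classical}
\|T_sg\|_2\le\|g\|_{1+e^{-2s}},\qquad
\E[g^2\ln g^2]-\E[g^2]\ln\E[g^2]\le2\,\cE(g,g).
\end{equation}

An \textbf{$N$-family} is a finite collection $u=(u_c)$ of nonnegative functions on $\Omega$ such that $|u|:=\sum_cu_c\le1$ everywhere and $\E u_c\le1/N$ for all $c$. The operator $T_s$ acts on families termwise. If $f$ is label-free, then each $f^i$ is an $m$-family, because its $m$ members have equal means. The next lemma is the estimate behind the theorem of \cite{BM}.

\begin{lemma}\label{lem:collision}
Every $N$-family $u$ satisfies $\E\sum_c(T_su_c)^2\le N^{-\tanh s}$.
\end{lemma}
\begin{proof}
Since $0\le u_c\le1$, hypercontractivity gives $\E(T_su_c)^2\le(\E u_c)^{1+\tanh s}\le N^{-\tanh s}\,\E u_c$. Now sum over $c$.
\end{proof}

\subsection{Regular games}

Put $R=\lceil(\ln m)^2\rceil$. A vector $v\in[0,1/R]^m$ with $\sum_cv_c\le1$ is called \textbf{flat}. When a player $j$ has been singled out, a \textbf{partial profile} $J\in[m]^{n-1}$ lists choices of the other players, $z(c,J)$ is the outcome when $j$ adds the choice $c$, and $z(v,J)=\sum_cv_cz(c,J)$. A game $z$ is \textbf{regular} if for every $j$ and every flat $v$ the set
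\[
\Lambda_j(z,v)=\{J:\ |z(v,J)|>1/\lambda\}
\]
has at most $\lambda^4\ln m$ elements. Part (a) below is the familiar fact that a random matrix is a two-source extractor \cite{CG}.

\begin{lemma}\label{lem:regular}
(a) A uniformly random game is regular with high probability.

(b) Let $Z$ be an $s$-copy of $W$, where $s=o(1)$, and let $v$ be a flat vector determined by $Z$ and independent randomness. Then $\E\max_J|W(v,J)-Z(v,J)|=o(1)$.
\end{lemma}
\begin{proof}
(a) Let $k=\lceil\lambda^3\ln m\rceil$. If $z$ is not regular, then for some $j$, some flat $v$ and some set $D$ of $k$ partial profiles we have $|\sum_{J\in D}z(v,J)|>k/\lambda$. Flat vectors are convex combinations of the vectors $\one_B/R$ with $|B|\le R$. Hence the sum of $z$ over some such $B\times D$ exceeds $Rk/\lambda$ in absolute value. By Hoeffding's inequality this has probability at most
$2n(m+1)^Rm^{(n-1)k}\exp(-Rk/(2\lambda^2))$,
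which is $o(1)$ because $\lambda^3\ln m\le k\le R$.

(b) The difference is at most $2\sum_cv_c\one\{W(c,J)\ne Z(c,J)\}$. Given $v$, the indicators are independent with mean at most $s/2$, and $\sum_cv_c^2\le1/R$. By Hoeffding's inequality the expected maximum is at most $s+O(\sqrt{\ln m/R})$.
\end{proof}

These lemmas already suffice when the noise is well above the threshold. There the conclusion holds for almost every individual game.

\begin{proposition}\label{prop:typical}
If $2\lambda/\ln m\le\eps\le1/2$, then $\E\,|\Pr(\text{win}\mid W)-1/2|=o(1)$, uniformly over label-free protocols.
\end{proposition}
\begin{proof}
Given $W$, the moves are independent with laws $T_tf^i(W)$. As $t\ge2\eps$, Lemma~\ref{lem:collision} shows that the entries of these laws exceeding $1/R$ have expected total mass at most $nRe^{-3\lambda}=o(1)$. Deleting them leaves flat vectors $v^1,\dots,v^n$. If $W$ is regular, then $|\sum_eW(e)\prod_iv^i_{e_i}|\le1/\lambda+\lambda^4\ln m/R=o(1)$.
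\end{proof}

\section{A convention that tolerates noise}\label{sec:LR}

Put $M=m^{n-1}$ and $k=\lfloor\frac12\log_2m\rfloor$. The \textbf{degree} of the choice $c$ of player $i$ in the game $z$, and the \textbf{dispersion} of player $i$, are
\[
D_i(c;z)=\sum_{e:\,e_i=c}z(e),\qquad Q_i(z)=\sum_cD_i(c;z)^2 .
\]
Each player applies the following rule to her own view, breaking ties between choices or partial profiles uniformly at random.

\medskip
\textbf{Lead and respond (LR):}
\begin{quote}\sffamily
If your dispersion is strictly the largest, respond. Otherwise, lead.

To lead, play a choice of maximum degree.

To respond, shortlist the $k$ partial profiles of the others with the largest sums of degrees. Play uniformly among the choices that win against the whole shortlist, or among all choices if there is none.
\end{quote}

This protocol is structural and runs in polynomial time. The leaders follow the principle called PR in \cite{GKR}. We first check that the players agree on who responds. Let $A_j$ be the event that $j$ has strictly the largest dispersion in $W$.

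\begin{lemma}\label{lem:roles}
If $\eps=o(1)$, then with high probability one and the same player has strictly the largest dispersion in $W$ and in every view.
\end{lemma}
\begin{proof}
For $i\ne l$, the difference $Q_i-Q_l$ is the quadratic form with matrix $\one\{e_i=e'_i\}-\one\{e_l=e'_l\}$. This matrix has zero diagonal, operator norm at most $M$, and squared Frobenius norm $2(m-1)M^2$. A quadratic form in independent uniform signs with zero diagonal is asymptotically normal, after standardisation, if its operator norm is negligible compared with its Frobenius norm \cite{deJong}. The values of the form at $W$ and at a view have correlation $\rho^2\to1$. So with high probability they are nonzero and have the same sign.
\end{proof}

Fix $j$. In the next lemma, each player $i\ne j$ is made to lead and $j$ is made to respond, whatever the dispersions are. Write $J=(I_i)_{i\ne j}$, and let $\Lambda$ be the shortlist of $j$.

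\begin{lemma}\label{lem:shortlist}
If $h\le\lambda+O(\sqrt\lambda)$, then $\Pr(J\in\Lambda,\ A_j)\ge\gamma\Pr(A_j)-o(1)$.
\end{lemma}
\begin{proof}
Define $\beta$ by $1-\Phi(\beta)=1/m$, so that $\beta^2=2\ln m+O(\lambda)$. Call
\[
d_i(c;z)=\beta\bigl(\beta-D_i(c;z)/\sqrt M\bigr)
\]
the depth of $c$. For fixed $i$ and uniform $z$ the $m$ depths are independent. A sum of $M$ independent uniform signs is at least $x\sqrt M$ with probability $(1+o(1))(1-\Phi(x))$ when $0\le x=o(M^{1/6})$ \cite[Chapter VII]{Feller}. Hence
\begin{equation}\label{eq:tail}
m\Pr(d_i(c;z)\le y)=(1+o(1))\,e^y\qquad\text{uniformly for }|y|\le n\lambda+1 .
\end{equation}
In particular, the two smallest depths converge in law to the first two points of a Poisson process of intensity $e^y\,dy$. So the smallest depth is bounded in probability, and with high probability the two largest degrees differ by more than $\sqrt M/\ln m$.

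\emph{Partial profiles of small depth are shortlisted.} By \eqref{eq:tail} and Markov's inequality, with high probability no depth in $X^j$ is below $-\lambda$, and for every integer $y\in[-\lambda,n\lambda]$ each player has at most $\lambda^2e^y$ choices of depth at most $y$. Rounding depths up to integers, we see that at most
\[
\lambda^{O(1)}e^{\lambda-\lambda^{1/3}}=o(\ln m)
\]
partial profiles have total depth at most $\lambda-\lambda^{1/3}$. All of them then belong to $\Lambda$.

\emph{The depth of $J$.} If $\eps=0$, the total depth of $J$ is bounded in probability and we are done. Otherwise put
\[
Y_i=\frac{D_i(I_i;X^j)-\rho^2D_i(I_i;X^i)}{\sqrt{M(1-\rho^4)}}\qquad(i\ne j).
\]
Given $X^i$ and $I_i$, this is a sum of independent centred terms of total variance $1$. Moreover,
\[
d_i(I_i;X^j)=\beta^2(1-\rho^2)+\rho^2d_i(I_i;X^i)-\beta\sqrt{1-\rho^4}\;Y_i .
\]
Since $1-\rho^2=4\eps(1-\eps)$, the total depth of $J$ in $X^j$ equals
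\begin{equation}\label{eq:depth}
h-\sqrt{\frac{2h}{n-1}}\ \sum_{i\ne j}Y_i
\end{equation}
up to a term bounded in probability. If $(\lambda-h)/\sqrt\lambda\to\infty$, the lemma follows from Chebyshev's inequality. By passing to subsequences we may therefore assume that $\eps$ is critical. By \eqref{eq:depth}, it now suffices to show that the $Y_i$ are asymptotically standard normal, and that they and $\one_{A_j}$ are asymptotically independent.

\emph{Independence.} Fix $i\ne j$. Keep $X^i$ and $I_i$, and redraw the entries of $W$ and of the other views on $\{e:e_i=I_i\}$ from their conditional law given $X^i$. The new configuration has the same law as the old one. Since $M(1-\rho^4)\to\infty$, the Berry--Esseen theorem shows that the new $Y_i$ is asymptotically standard normal conditionally on the whole old configuration.

With high probability, in both configurations, every sum of a view over the profiles with two prescribed coordinates has absolute value at most $\sqrt{M/m}\,\ln m$. The degrees of the choices of players other than $i$ then change by at most twice this amount. This is $o(\sqrt M/\ln m)$ and also $o(\sqrt{M(1-\rho^4)})$. So with high probability, for $l\ne i,j$, the move $I_l$ is unchanged and $Y_l$ changes by $o(1)$. By Lemma~\ref{lem:roles}, $\one_{A_j}$ is also unchanged with high probability, because $X^i$ is. Thus in every subsequential limit each $Y_i$ is standard normal and independent of all the other variables jointly.
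\end{proof}

\begin{proposition}\label{prop:lower}
If $h\le\lambda+O(\sqrt\lambda)$, then $\adv(\mathrm{LR})\ge\gamma-o(1)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:roles} it suffices to show, for each $j$, that $\E[W(I);A_j]\ge\gamma\Pr(A_j)-o(1)$ when $j$ responds and the others lead. With high probability, for every set of $\ell\le k+1$ partial profiles, the number of choices of $j$ that win against all of them in $X^j$ is $(1\pm m^{-1/5})\,m2^{-\ell}$. This follows from Chernoff's bound, as the mean is at least $\sqrt m/2$ and there are $e^{O(\ln^2m)}$ sets. On this event the responder draws her move from a flat vector $v$. Furthermore, $X^j(v,J')=1$ for $J'\in\Lambda$, and $X^j(v,J')=o(1)$ uniformly for $J'\notin\Lambda$. By Lemma~\ref{lem:regular}(b),
\[
\E[W(I);A_j]=\E[X^j(v,J);A_j]+o(1)=\Pr(J\in\Lambda,\ A_j)+o(1),
\]
and Lemma~\ref{lem:shortlist} applies.
\end{proof}

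\section{On predicting the other players}\label{sec:predict}

We now show that, for critical noise, no label-free rules are asymptotically easier to shortlist than the rule of maximum degree.

\subsection{How uncertainty grows}

For a family $u$, define two functions on $\Omega$ by
\[
F_y[u]=\sum_cu_c\one\{u_c\ge e^{-y}\},\qquad
K_{\mu,V}[u]=\E_Y\sum_c(u_c-e^{-Y})_+ ,
\]
where $Y$ is normal with mean $\mu$ and variance $V$. The first is the distribution function of the surprise $\ln(1/u_c)$ when $c$ has weight $u_c$. The second is a smooth convex substitute for it.

The next lemma says that noise adds to the surprise at least a normal variable whose variance is twice its mean. For Gaussian noise, an averaged bound of this kind follows from Borell's theorem \cite{Borell}. We need one on the discrete cube, and valid at most individual points, so that bounds for different players can be combined. The proof uses semigroup interpolation (see \cite{BGL}) and a weighted form of the Stroock--Varopoulos inequality.

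\begin{lemma}\label{lem:diffusion}
Let $u$ be an $N$-family with $N\ge2$. Let $\tau\ge1/\ln N$, $H=2\tau\ln N-2$, $\mu\in\mathbb R$ and $V\ge4$. Then, for an absolute constant $C$,
\[
\E\bigl(K_{\mu,V}[T_\tau u]-T_\tau K_{\mu-H,\,V+2H}[u]\bigr)_+
\le C\left(\frac{\ln(H+2)}{\sqrt V}+\tau\,(|\mu|+H+1)\right).
\]
\end{lemma}
\begin{proof}
Let $B\subseteq\Omega$ be the set on which the difference is positive. We may assume that $B\neq\emptyset$ and that no $u_c$ vanishes identically. Put $\delta=1/\ln N$, and for $0\le s\le\tau-\delta$ let
\[
\zeta=2(\tau-\delta-s)\ln N,\qquad b=T_{\tau-s}\one_B,\qquad
\psi(s)=\E\bigl[b\,K_{\mu-\zeta,\,V+2\zeta}[T_su]\bigr].
\]
Then $\psi(0)=\E[\one_BT_\tau K_{\mu-H,V+2H}[u]]$, while Jensen's inequality gives $\psi(\tau-\delta)\ge\E[\one_BK_{\mu,V}[T_\tau u]]$. So it suffices to bound the integral of $\psi'$ from above.

Let $w$ be the normal density with mean $\mu-\zeta$ and variance $V_s=V+2\zeta$. For $p=e^{-\ell}\in(0,1]$ define
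\[
\Psi(p)=p\int_0^\infty(1-e^{-r})\,w(\ell+r)\,dr,\qquad
G(p)=\int_0^p\sqrt{\Psi''(y)}\,dy .
\]
Thus $\psi(s)=\sum_c\E[b\,\Psi(T_su_c)]$ and $\Psi''(p)=w(\ell)/p$. A change of variable gives
\[
G(p)^2=4p\,\bar w(\ell),\qquad
\bar w(\ell)=\left(\int_0^\infty\tfrac12e^{-r/2}\sqrt{w(\ell+r)}\,dr\right)^2\le\frac1{\sqrt{2\pi V}}\le\frac14 .
\]

\emph{Step 1: the change in $\Psi$.} We have $\partial_sw=-2\ln N\,(w'+w'')$ and $w''=O(V_s^{-3/2})$. Integration by parts and Taylor's formula yield
\[
\partial_s\Psi(p)=2p\ln N\int_0^\infty e^{-r}(w+w')(\ell+r)\,dr
=2p\ln N\,\bigl(w(\ell)+2w'(\ell)+O(V_s^{-3/2})\bigr).
\]
The function $\sqrt w$ and its first two derivatives are $O(V_s^{-1/4})$, $O(V_s^{-3/4})$ and $O(V_s^{-5/4})$, respectively. So Taylor's formula also gives $\bar w=w+2w'+O(V_s^{-3/2})$. Therefore
\begin{equation}\label{eq:step1}
\partial_s\Psi(p)=\tfrac12\ln N\cdot G(p)^2+O\bigl(pV_s^{-3/2}\ln N\bigr).
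\end{equation}

\emph{Step 2: the effect of noise.} Fix $c$ and $s>0$, and from now on let $p=T_su_c$, $G=G(p)$ and $g=\sqrt b\,G$. By self-adjointness,
\[
\frac d{ds}\E[b\,\Psi(p)]=\E[b\,(\partial_s\Psi)(p)]-\mathcal D,\qquad
\mathcal D=\E\bigl[b\,\bigl(\cL(\Psi(p))-\Psi'(p)\cL p\bigr)\bigr].
\]
Use a superscript $e$ for values at $z^e$. Symmetrising over $z$ and $z^e$, and using the integral form of Taylor's remainder, we get
\[
\mathcal D=\frac14\sum_e\E\int_p^{p^e}\bigl(b\,(p^e-y)+b^e(y-p)\bigr)\Psi''(y)\,dy .
\]
We have $\int_0^1((1-r)b+rb^e)^{-1}dr\le(bb^e)^{-1/2}$, since the logarithmic mean is at least the geometric mean. By Cauchy--Schwarz, the integral in $\mathcal D$ is therefore at least
\[
\sqrt{bb^e}\,(\Delta_eG)^2=(\Delta_eg)^2-\Delta_e\sqrt b\cdot\Delta_e(\sqrt b\,G^2).
\]
It follows that
\begin{equation}\label{eq:step2}
\mathcal D\ge\cE(g,g)+\E\bigl[G^2\sqrt b\,\cL\sqrt b\,\bigr].
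\end{equation}

\emph{Step 3: cancellation.} We have $g^2=pa$, where $a=4b\,\bar w(\ell)\in[0,1]$. In particular $\E g^2\le1/N$. Since $\ell\ge0$, Jensen's inequality gives $\ell\,\bar w(\ell)\le\sup_y|y|w(y)\le|\mu|+H+1$. Thus
\[
g^2\ln(1/g^2)=p\,\bigl(a\ell+a\ln(1/a)\bigr)=O\bigl(p\,(|\mu|+H+1)\bigr),
\]
and the logarithmic Sobolev inequality in \eqref{eq:classical} gives
\[
\cE(g,g)\ge\tfrac12\ln N\cdot\E g^2-O(|\mu|+H+1)\,\E p .
\]
The main term here cancels the one coming from \eqref{eq:step1}. We sum over $c$, noting that $\sum_cG(T_su_c)^2\le2/\sqrt V$ at every point. With \eqref{eq:step2} this gives
\begin{equation}\label{eq:step3}
\psi'(s)\le O\bigl(V_s^{-3/2}\ln N+|\mu|+H+1\bigr)+\frac2{\sqrt V}\,\E\bigl|\sqrt b\,\cL\sqrt b\,\bigr| .
\end{equation}

\emph{Step 4: integration.} The integral of $V_s^{-3/2}\ln N$ is at most $V^{-1/2}$. For the last term of \eqref{eq:step3}, the identity $\sqrt b\,\cL\sqrt b=\frac12\cL b-\frac14\sum_e(\Delta_e\sqrt b)^2$ gives
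\[
\E\bigl|\sqrt b\,\cL\sqrt b\,\bigr|\le\tfrac12\|\cL b\|_2+\cE(\sqrt b,\sqrt b).
\]
As $-\cL$ is positive semidefinite, $\|\cL b\|_2\le\sup_{x\ge0}xe^{-(\tau-s)x}\le1/(\tau-s)$, whose integral is $\ln(\tau/\delta)=\ln(1+H/2)$. Finally, $4\cE(\sqrt b,\sqrt b)\le\cE(b,\ln b)=\frac d{ds}\E[b\ln b]$, whose integral is at most $1$ because $0\le b\le1$. Integrating \eqref{eq:step3} proves the lemma.
\end{proof}

\subsection{The joint move of the others}

For critical noise, put $s_0=1/\ln m$ and $\tau=t-s_0$. Then
\[
2\tau\ln m=h_1+O(1),\qquad\text{where }h_1=\frac h{2(n-1)} .
\]

\begin{proposition}\label{prop:predict}
Let $\eps$ be critical and fix a player $j$. For $i\ne j$, let $g^i=(g^i_c)_{c\in[m]}$ be an $m$-family satisfying $g^i_{\pi_i(c)}(\pi z)=g^i_c(z)$ for all $\pi$. Put
\[
P_J=\prod_{i\ne j}T_\tau g^i_{J_i},\qquad q=T_\tau P .
\]
If each $z\in\Omega$ is assigned a set $\Lambda(z)$ of at most $\lambda^4\ln m$ partial profiles, then
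\[
\E\Bigl(\sum_{J\in\Lambda(z)}q_J(z)-\gamma\,|q|(z)\Bigr)_+=o(1).
\]
\end{proposition}
\begin{proof}
Write $\varphi\preceq\varphi'$ if $\E(\varphi-\varphi')_+=o(1)$. This relation is transitive and is preserved by $T_\tau$. Let $\kappa=\lambda^{1/3}$ and $V=\lambda^{1/2}$. Since $\kappa/\sqrt V\to\infty$, every family satisfies $F_y\le K_{y+2\kappa,V}+o(1)$ pointwise. Also, $K_{\mu,V'}\le\E_YF_Y$ when $Y$ is normal with mean $\mu$ and variance $V'$. So for $N\in\{m,m^{n-1}\}$, any $N$-family $u$ and $y=O(\lambda)$, Lemma~\ref{lem:diffusion} gives
\begin{equation}\label{eq:transfer}
F_y[T_\tau u]\preceq T_\tau\,\E_YF_Y[u],\qquad Y\sim\mathcal N(y+2\kappa-H,\ V+2H).
\end{equation}
Indeed, the error in that lemma is $O(\lambda^{-1/4}\ln\lambda+\lambda^2/\ln m)$.

Let $\Gamma_a$ be the distribution function of $\mathcal N(a,2a)$. Apply \eqref{eq:transfer} to $g^i$, with $H=h_1+O(1)$. As $F_Y[g^i]\le|g^i|\one\{Y\ge0\}$, we obtain
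\[
F_y[T_\tau g^i]\preceq|T_\tau g^i|\,\Gamma_{h_1}(y)\qquad\text{for }y=h_1+x\sqrt{2h_1}\text{ and each fixed }x.
\]
Both sides are nondecreasing in $y$ and lie between $0$ and $|T_\tau g^i|$. Using finer and finer finite grids of values $x$, we conclude that
\[
\eta_i:=\sup_{y\in\mathbb R}\bigl(F_y[T_\tau g^i]-|T_\tau g^i|\,\Gamma_{h_1}(y)\bigr)_+
\quad\text{satisfies}\quad\E\eta_i=o(1).
\]
At each point of $\Omega$, the distribution of surprise for $P$ is the convolution of those for its $n-1$ factors. Replacing the factors by their normal bounds one at a time gives
\[
F_y[P]\le|P|\,\Gamma_{h/2}(y)+\sum_{i\ne j}\eta_i\qquad\text{for all }y .
\]

Renamings act transitively on partial profiles, so $P$ is an $m^{n-1}$-family. Apply \eqref{eq:transfer} to $P$, with $H=h/2+O(1)$ and $y=\lambda+\kappa$. This gives $F_y[q]\preceq|q|\,\E_Y\Gamma_{h/2}(Y)$, and
\[
\E_Y\Gamma_{h/2}(Y)=\Phi\!\left(\frac{\lambda+3\kappa-H-h/2}{\sqrt{V+2H+h}}\right)=\gamma+o(1).
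\]
Finally, $\sum_{J\in\Lambda}q_J\le F_y[q]+|\Lambda|e^{-y}$, and $|\Lambda|e^{-y}\le\lambda^4e^{-\kappa}=o(1)$.
\end{proof}

\section{On the limits of structural conventions}\label{sec:limits}

Until the final proof of this section, the noise is critical and $f$ is any label-free protocol.

\subsection{Steady and erratic moves}

Generate each view in two stages: $Z^i$ is a $\tau$-copy of $W$, and $X^i$ is an $s_0$-copy of $Z^i$. The law of $I_i$ given $Z^i$ is $p^i(Z^i)$, where $p^i=T_{s_0}f^i$. With $\theta=1/R$, split $p^i=u^i+v^i$ by setting
\[
u^i_c=\frac{(p^i_c)^2}{p^i_c+\theta},\qquad v^i_c=\frac{\theta\,p^i_c}{p^i_c+\theta}.
\]
When $I_i=c$, use fresh randomness to call player $i$ \textbf{steady} with probability $u^i_c(Z^i)/p^i_c(Z^i)$, and \textbf{erratic} otherwise. Intuitively, an erratic move is hard to predict even from a very close copy of the player's view. The vector $v^i(z)$ is always flat, and $p^i$ and $u^i$ inherit the symmetry of $f^i$.

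An erratic player can do no better than the responder in LR.

\begin{lemma}\label{lem:erratic}
$\E[W(I);\ \text{some player is erratic}]\le\gamma+o(1)$.
\end{lemma}
\begin{proof}
Let $E_j$ be the event that $j$ is the erratic player with the least index. Define $P$ and $q$ as in Proposition~\ref{prop:predict}, with $g^i=u^i$ for $i<j$ and $g^i=p^i$ for $i>j$. Put $v=v^j(Z^j)$. The players are independent given $W$, and $W$ is a $\tau$-copy of $Z^j$. Hence $\Pr(E_j)=\E[|v|\,|q|(Z^j)]$, and by Lemma~\ref{lem:regular}(b),
\[
\E[W(I);E_j]=\E\sum_JP_J(W)\,W(v,J)=\E\sum_Jq_J(Z^j)\,Z^j(v,J)+o(1).
\]
We have $Z^j(v,J)\le|v|$ for all $J$, and $Z^j(v,J)\le1/\lambda$ outside $\Lambda_j(Z^j,v)$. This set is determined by $Z^j$ and has at most $\lambda^4\ln m$ elements when $Z^j$ is regular. Lemma~\ref{lem:regular}(a) and Proposition~\ref{prop:predict} therefore give $\E[W(I);E_j]\le\gamma\Pr(E_j)+o(1)$. Sum over the disjoint events $E_j$.
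\end{proof}

\subsection{Steady players gain nothing}

It remains to consider the event that everybody is steady. We introduce an observer who sees a $t'$-copy $Z$ of $W$, where $t'=6\lambda/\ln m$, made with fresh randomness. She can confine each steady move to a set of moderate size (Lemma~\ref{lem:confine}). This will imply that a short piece of advice tells her how player $1$ fares against every relevant partial profile. Yet short advice does not let her shortlist anybody's move (Lemma~\ref{lem:advice}). In a regular game, these two facts leave no room for an advantage.

\begin{lemma}\label{lem:confine}
There are sets $S_i(z)\subseteq[m]$ of size at most $e^{\lambda^4}$ such that
\[
\Pr\bigl(i\text{ is steady and }I_i\notin S_i(Z)\bigr)=o(1).
\]
\end{lemma}
\begin{proof}
We drop the index $i$, and write $\mathcal H(g)=\E\sum_cg_c\ln(1/g_c)$ for a family $g$. With $y=p_c/(p_c+\theta)$ we have $u_c=p_cy$ and $p_c\ge\theta y$. So
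\[
u_c\ln(1/u_c)\le p_cy\,\bigl(\ln R+2\ln(1/y)\bigr)\le p_c(\ln R+1),
\]
and $\mathcal H(u)=O(\lambda)$. We next bound the rate at which this entropy grows under noise.

Fix $c$ and $z$, and put $\omega_e=p_c(z^e)/p_c(z)$. In an $s_0$-copy of $z$ each entry is reversed with probability $\alpha=(1-e^{-s_0})/2$. Reweight the law of the copy by $f_c/p_c(z)$, and let $\alpha_e$ be the new probability that entry $e$ is reversed. Then
\[
\omega_e=\alpha_e\frac{1-\alpha}\alpha+(1-\alpha_e)\frac\alpha{1-\alpha},
\]
so $\omega_e\ge\alpha$ and $(1-\omega_e)_+\le(\alpha-\alpha_e)_+/\alpha$. The reweighted law has relative entropy at most $\ln(1/p_c(z))$ with respect to the original product law. This relative entropy is at least the sum of those of the marginals, and the marginal at $e$ contributes at least $(\alpha-\alpha_e)_+^2/(2\alpha)$. Hence
\[
\sum_e(1-\omega_e)_+^2\le\frac2\alpha\ln\frac1{p_c(z)}\le\frac2\alpha\ln\frac1{u_c(z)} .
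\]
If $\omega_e<1$, then $\omega_e^2\le u_c(z^e)/u_c(z)\le1$, and $\ln(1/\omega_e)\le2(1-\omega_e)\ln(1/\alpha)$ by convexity. In this case
\[
\Delta_eu_c\cdot\Delta_e\ln u_c\le8\,u_c(z)\,(1-\omega_e)^2\ln(1/\alpha).
\]
Counting each pair $\{z,z^e\}$ from the end at which $p_c$ is larger, we obtain
\[
\sum_c\cE(u_c,\ln u_c)\le\frac{8\ln(1/\alpha)}\alpha\,\mathcal H(u)=O(\lambda^2\ln m).
\]

The function $(x,y)\mapsto(x-y)(\ln x-\ln y)$ is convex, and $T_s$ commutes with reversing an entry. By Jensen's inequality,
\[
\frac d{ds}\mathcal H(T_su)=\sum_c\cE(T_su_c,\ln T_su_c)\le\sum_c\cE(u_c,\ln u_c).
\]
Since $\tau+t'=O(\lambda/\ln m)$, the family $g=T_{\tau+t'}u$ has $\mathcal H(g)=O(\lambda^3)$. Now $g_c(Z)$ is the probability, given $Z$, that the player is steady and plays $c$. The set $S(z)=\{c:g_c(z)\ge e^{-\lambda^4}\}$ has the required size and misses expected mass at most $\mathcal H(g)/\lambda^4=o(1)$.
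\end{proof}

\begin{lemma}\label{lem:advice}
Let $\sigma$ be a random variable that takes at most $e^{\lambda^{10}}$ values for each value of $Z$, and suppose that $(Z,\sigma)$ is independent of $I_i$ given $W$. If $L(Z,\sigma)\subseteq[m]$ has at most $R$ elements, then $\Pr(I_i\in L(Z,\sigma))=o(1)$.
\end{lemma}
\begin{proof}
The idea is that one piece of advice would predict many independent repetitions of the move. Let $g=T_tf^i$, so that $g(W)$ is the law of $I_i$ given $W$. Put $\eta=m^{-\tanh(t)/2}=e^{-\Theta(\lambda)}$. By Lemma~\ref{lem:collision}, the entries $g_c(W)>\eta$ have expected total mass at most $\eta$. So it suffices to show that $\E U=o(1)$, where
\[
U=\max_{\sigma}\sum_{c\in L(Z,\sigma)}g_c(W)\,\one\{g_c(W)\le\eta\}
\]
and the maximum is over the values of $\sigma$ that are possible given $Z$.

Let $r=\lceil\lambda^{10}\rceil$. For a tuple $\vec c$ of $r$ distinct choices, put $g_{\vec c}=g_{c_1}\cdots g_{c_r}$. Renamings act transitively on these tuples, so the $g_{\vec c}$ form an $N$-family with $N=m(m-1)\cdots(m-r+1)$. Let $\mathcal B(Z)$ be the set of tuples contained in one of the possible lists $L(Z,\sigma)$. Then $|\mathcal B(Z)|\le e^rR^r$. Choosing the entries of a tuple one at a time from the list attaining $U$, we get
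\[
\sum_{\vec c\in\mathcal B(Z)}g_{\vec c}(W)\ge(U-r\eta)_+^r .
\]
By conditioning on $Z$, Cauchy--Schwarz and Lemma~\ref{lem:collision},
\[
\E(U-r\eta)_+^r\le\E\sum_{\vec c\in\mathcal B(Z)}T_{t'}g_{\vec c}(Z)
\le\bigl(e^rR^rN^{-\tanh t'}\bigr)^{1/2}\le e^{-\lambda r}.
\]
Here we used $R=e^{(2+o(1))\lambda}$ and $N^{\tanh t'}=e^{(6-o(1))\lambda r}$. Therefore $\E U\le r\eta+e^{-\lambda}=o(1)$.
\end{proof}

The advice will be a sample of moves of player $1$. Approximating a mixed strategy by a small sample is an idea of Alth\"ofer \cite{Althofer}, and conditioning on samples is familiar from correlation rounding \cite{RT}.

\begin{lemma}\label{lem:steady}
$\E[W(I);\ \text{all players are steady}]\le o(1)$.
\end{lemma}
\begin{proof}
Single out player $1$, and put $J=(I_2,\dots,I_n)$ and $S=S_2(Z)\times\dots\times S_n(Z)$. Let $A$ be the event that players $2,\dots,n$ are steady and $J\in S$. Let $\tilde I=I_1$ if player $1$ is steady and $I_1\in S_1(Z)$. Otherwise let $\tilde I=\bot$, with the convention $Z(\bot,\cdot)=0$. For a partial profile $J'$ put
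\[
a(J')=\E[Z(\tilde I,J')\mid W,Z].
\]
The noise in $Z$ is independent of $I$, so $\Pr(W(I)\ne Z(I))=o(1)$. By Lemma~\ref{lem:confine} and the independence of the players given $(W,Z)$, the quantity to be bounded is $\E[a(J);A]+o(1)$.

Using fresh randomness, draw $k=\lceil\lambda^5\rceil$ independent samples $\sigma=(\sigma_1,\dots,\sigma_k)$ from the conditional law of $\tilde I$ given $(W,Z)$. For each value of $Z$ there are at most $(e^{\lambda^4}+1)^k\le e^{\lambda^{10}}$ possibilities, so Lemma~\ref{lem:advice} applies to $\sigma$ and every player. Put $\hat a(J')=\frac1k\sum_lZ(\sigma_l,J')$. Since $\ln|S|\le n\lambda^4$, Hoeffding's inequality gives
\[
\E\max_{J'\in S}|a(J')-\hat a(J')|=O(\lambda^{-1/2}).
\]
Let $\nu_c=\Pr(\tilde I=c\mid Z,\sigma)$ for $c\in[m]$. Then $Z(\nu,J')=\E[a(J')\mid Z,\sigma]$. Both $\hat a$ and $S$ are determined by $(Z,\sigma)$, so by Jensen's inequality the last estimate also holds with $Z(\nu,J')$ in place of $a(J')$. It follows that
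\[
\E[a(J);A]=\E[Z(\nu,J);A]+o(1).
\]

Let $L_1=\{c:\nu_c>1/R\}$, and let $v$ be the flat vector obtained from $\nu$ by deleting its entries in $L_1$. If $Z$ is regular, let $L_2$ be the set of choices of player $2$ that occur in $\Lambda_1(Z,v)$. Otherwise let $L_2=\emptyset$. Both lists are determined by $(Z,\sigma)$ and have at most $R$ elements. For regular $Z$,
\[
Z(\nu,J)\le\sum_{c\in L_1}\nu_c+\frac1\lambda+\one\{I_2\in L_2\}.
\]
The first term has mean $\Pr(\tilde I\in L_1)\le\Pr(I_1\in L_1)$. By Lemma~\ref{lem:advice}, the whole right-hand side has mean $o(1)$. Since $Z$ is regular with high probability, the lemma follows.
\end{proof}

\subsection{The value at every noise level}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove both bounds with error $o(1)$ along an arbitrary sequence of sizes $m\to\infty$, noise levels and protocols. Passing to a subsequence, we may assume that $(h-\lambda)/\sqrt{2\lambda}$ tends to some $x\in[-\infty,\infty]$.

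Suppose that $x$ is finite, so that the noise is critical. Lemmas~\ref{lem:erratic} and~\ref{lem:steady} give $\adv(f)\le\gamma+o(1)$. The protocol $z\mapsto f(-z)$ is label-free and has advantage $-\adv(f)$, so (a) holds. Together with Proposition~\ref{prop:lower} this gives (b).

If $x=-\infty$, then $\gamma\to1$. So (a) is trivial, and (b) follows from Proposition~\ref{prop:lower}.

Finally, let $x=+\infty$, so that $\gamma\to0$. Fix $x_0\in\mathbb R$, and let $t_0$ correspond to the critical noise level with $h=\lambda+x_0\sqrt{2\lambda}$. Eventually $t_0<t$. The label-free protocol $T_{t-t_0}f$, in which the players add noise themselves, has the same advantage at $t_0$ as $f$ has at $t$. (For $\eps=1/2$ read $T_\infty$ as $\E$.) Thus $|\adv(f)|\le\Phi(-x_0)+o(1)$. As $x_0$ is arbitrary, $\adv(f)=o(1)$. This proves (a), and taking $f=\mathrm{LR}$ proves (b).
\end{proof}

\section{Concluding remarks}

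When the game is known exactly, symmetry alone separates structural conventions from a common language \cite{GKR}. In large random games, noise creates a second obstacle. For $\ln\ln m/\ln m\ll\eps\ll1$, players with common names win with probability $1-o(1)$ by Example~\ref{ex:names}. In the same range, by Proposition~\ref{prop:typical}, each structural convention wins with probability $1/2+o(1)$ in almost every game. Purely rational principles are taken to be structural in \cite{GKR}. So, as long as indifference is resolved without names, this applies to the strongest of them, whatever it may be.

Several questions lie outside what we have proved.
\begin{itemize}
\item We treated games in which each profile wins with probability $1/2$, with equal noise for all players. For other densities the sharp inequalities \eqref{eq:classical} change, and we have not determined the threshold.
\item Theorem~\ref{thm:main} is asymptotic, and our error terms decay only with $\ln\ln m$. Useful bounds for games of moderate size would need a separate analysis, as would the exact rate at which the best advantage vanishes above the threshold.
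\item LR is a convention: nothing makes the player of largest dispersion the only reasonable responder. It would be interesting to know how much of its advantage can be obtained from principles that need no prior agreement.
\end{itemize}

\end{document}
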